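# With Auxiliary Symbols, Arbitrary Arrow Update Logic Captures the Bisimulation-Invariant Σ¹₁ Properties of Countable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arbitrary Arrow Update Logic with Common Knowledge (AAULC) can describe the run of a Turing machine. We determine everything that it can describe about countable models, when auxiliary atoms and two auxiliary agents are allowed. A property of such models is the projection of a single formula if and only if it is $\Sigma^1_1$ and closed under bisimulation. This holds on $K$ and on $S5$, with or without common knowledge. On $S5$ it also holds for Arbitrary Public Announcement Logic.

Consequently, a property and its complement are both projections exactly if the property is hyperarithmetical and closed under bisimulation. These are the properties definable in a many-variable form of computable infinitary modal logic. Some of them cannot be defined in ordinary modal logic with countable conjunctions, although that logic contains AAULC.

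## 1 Introduction

Several dynamic epistemic logics can say that *some* change of information would make a formula true. Arbitrary Public Announcement Logic (APAL) [2] quantifies over announcements, and Arbitrary Arrow Update Logic (AAUL) [5] quantifies over arrow updates [10]. We write APALC and AAULC for their extensions with common knowledge.

How much can be said with such a quantifier? Two kinds of partial answer are available. The first compares the logics in pairs: for example, APAL and AAUL are incomparable in expressivity on $K$ [5]. The second consists of reductions. Both logics are undecidable [6, 8], Kuijer [11] showed that the validities of AAULC are not recursively enumerable, and Galimullin and Kuijer [9] showed that satisfiability in APALC is $\Sigma^1_1$-hard. The last two proofs depend on common knowledge. All these reductions build a special grid, so they do not tell us which properties of a *given* model can be described.

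Here, we answer that question for countable models. We allow a formula to use auxiliary atoms and two auxiliary agents. Its *projection* is what it says, up to bisimulation, about the remaining atoms and agents. We call a property *implicitly definable* if both it and its complement are projections. For AAUL and AAULC on $K$ or $S5$, and for APAL and APALC on $S5$, we prove the following.

1. The projections are exactly the $\Sigma^1_1$ properties that are closed under bisimulation.
2. The implicitly definable properties are exactly the hyperarithmetical ones that are closed under bisimulation. Equivalently, they are those definable in computable infinitary *polyadic* modal logic, which can keep track of several worlds at once.
3. Some implicitly definable property of two-agent models is not definable in $\mathrm{ML}_{\omega_1}$, modal logic with countable conjunctions.

So, up to auxiliary symbols, common knowledge adds nothing to these logics, and on $S5$ it makes no difference whether we quantify over announcements or arrow updates. By the third result, no further operators that are expressible in $\mathrm{ML}_{\omega_1}$ can make all implicit definitions explicit.

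The first result is in the style of Fagin's theorem [7]. The closest precedent for the second is that the $\Delta$-closure of weak second-order logic is hyperarithmetical infinitary logic [4, 12]. That proof uses equality and unrestricted quantification over elements, and neither is available to us. Polyadic modal formulas were used by Otto [13] to capture bisimulation-invariant polynomial time. We take the use of a quantifier as a test for indistinguishability from [6, 8, 11]. From [6] we also take two ideas: a world that sees all others, and unmentioned atoms that act as names.

In Section 2 we define the logics, and in Section 3 projections. Section 4 contains the reduction for arrow updates, which Section 5 adapts to announcements. Section 6 proves the second and third results.

## 2 The Logics

Fix a countably infinite set $\mathcal P$ of atoms and a finite set $\mathcal A$ of agents.

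**Definition 1.** The formulas of AAULC are given by
$$\varphi ::= p\mid\neg\varphi\mid\varphi\vee\varphi\mid\Box_a\varphi\mid C\varphi\mid[U]\varphi\mid[\updownarrow]\varphi,$$
where $U$ is a finite set of clauses $(\varphi,a,\varphi)$. APALC has $[\varphi]\varphi$ and $[!]\varphi$ in place of the last two constructs. AAUL and APAL omit $C$. For each logic, $\mathcal L_0$ is its fragment without $[\updownarrow]$ or $[!]$.

**Definition 2.** A *model* is a Kripke model $M=(W,R,V)$. The class of all models is $K$, and $S5$ consists of those in which every $R_a$ is an equivalence relation. The operator $C$ is the box for the reflexive transitive closure of $\bigcup_aR_a$.

The model $M*U$ retains an $a$-arrow from $x$ to $y$ if and only if $M,x\models\varphi_1$ and $M,y\models\varphi_2$ for some $(\varphi_1,a,\varphi_2)\in U$. The model $M|\psi$ is the restriction of $M$ to the worlds that satisfy $\psi$. We set
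$$\begin{array}{lcl}
M,x\models[U]\varphi&\iff&M*U,x\models\varphi,\\
M,x\models[\psi]\varphi&\iff&M,x\not\models\psi\text{ or }M|\psi,x\models\varphi,\\
M,x\models[\updownarrow]\varphi&\iff&M,x\models[U]\varphi\text{ for all }U\text{ built from }\mathcal L_0,\\
M,x\models[!]\varphi&\iff&M,x\models[\psi]\varphi\text{ for all }\psi\in\mathcal L_0.
\end{array}$$

As in [6, 11], an explicit update may contain quantifiers, although the quantifiers range over $\mathcal L_0$ only.

All four logics are invariant under bisimulation. In particular, truth at a world depends only on the submodel that it generates. The sets of arrows retained by arrow updates are closed under Boolean operations, so we often describe an update by saying which arrows it removes.

## 3 Projections

A *signature* $\sigma=(Q,B)$ consists of a finite set $Q\subseteq\mathcal P$ and a set $B\subseteq\mathcal A$. **Throughout, we assume that there are two distinct agents $c,d\notin B$.** A $\sigma$-model interprets only $Q$ and $B$, and a $\sigma$-bisimulation respects only $Q$ and $B$. We fix a class $\mathcal K$, which is $K$ or $S5$ for arrow updates and $S5$ for announcements.

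**Definition 3.** A *property* is a class of countable pointed $\sigma$-models from $\mathcal K$. The *projection* of $\varphi$ is the property of being $\sigma$-bisimilar to some $(M,w)$ with $M\in\mathcal K$ and $M,w\models\varphi$. A property is *implicitly definable* if it and its complement are projections.

In abstract model theory the last notion is called $\Delta$-definability.

A $\sigma$-model with domain $\mathbb N$ and designated world $0$ is coded by a set of numbers. We call a property $\Sigma^1_1$, or hyperarithmetical, if the codes of its members form a lightface $\Sigma^1_1$, or $\Delta^1_1$, set. Every countable pointed model is bisimilar to one of this form, since we can add disjoint copies of it.

**Lemma 1.** *Every projection is $\Sigma^1_1$ and closed under bisimulation. A $\Sigma^1_1$ definition can be computed from the formula.*

*Proof.* Closure under bisimulation is immediate.

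Every formula $\varphi$ is equivalent to one of $\mathrm{ML}_{\omega_1}$. Indeed, $C$ and the quantifiers are countable conjunctions, and updates can be pushed inwards using
$$[U]\Diamond_a\chi\leftrightarrow\bigvee_{(\varphi_1,a,\varphi_2)\in U}\big(\varphi_1\wedge\Diamond_a(\varphi_2\wedge[U]\chi)\big)$$
or the corresponding law for announcements.

Suppose that a countable $N$ is $\sigma$-bisimilar to a model of $\varphi$. Apply the downward Löwenheim–Skolem theorem for countable fragments of $L_{\omega_1\omega}$ to the two models together with the bisimulation, keeping all of $N$. This shows that $N$ is $\sigma$-bisimilar to a countable model of $\varphi$ in $\mathcal K$.

So $N$ is in the projection if and only if there exist a model in $\mathcal K$ on $\mathbb N$, a $\sigma$-bisimulation with $N$, and a truth assignment that obeys Definition 2 and makes $\varphi$ true. Here a truth assignment gives a value to each triple of a finite sequence of updates, a world and a formula. The conditions on these three objects are arithmetical. ∎

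For the converse we use a normal form. Let $G$ be a finite set of $k$-ary function symbols that contains $g_q$ for $q\in Q$ and $g_a$ for $a\in B$. An interpretation of $G$ on $\mathbb N$ *codes* the $\sigma$-model in which
$$n\in V(q)\iff g_q(n,0,\dots,0)=0,\qquad nR_am\iff g_a(n,m,0,\dots,0)=0.$$
A *flat term* is $0$, $x_j$, $x_j+1$ or $g(y_1,\dots,y_k)$, where $g\in G$ and each $y_i$ is one of $0,x_1,\dots,x_k$.

**Lemma 2.** *From a $\Sigma^1_1$ definition of a property $P$ we can compute $k\geq2$, $G$ and a Boolean combination $\theta$ of equations between flat terms such that, for every $N$ with domain $\mathbb N$, we have $(N,0)\in P$ if and only if $N$ is coded by an interpretation that satisfies $\forall x_1\cdots\forall x_k\,\theta$.*

*Proof.* Write the definition as an existential set quantifier followed by an arithmetical formula. Replace the set and the relations of $N$ by functions. Treat addition and multiplication as further unknown functions, subject to their recursion equations. Then Skolemize, remove nested terms using new universally quantified variables, and pad all argument lists with $0$. ∎

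## 4 The Reduction

In this section the logic is AAUL or AAULC. Let $P$ be $\Sigma^1_1$ and closed under bisimulation, and take $k$, $G$ and $\theta$ from Lemma 2. We construct a formula $\varphi_P$, without $C$, whose projection is $P$.

The intended model of $\varphi_P$ has two sorts of *nodes*: the *real* nodes $n\in\mathbb N$, which form a member of $P$, and the *tuples* $t\in\mathbb N^k$. Nodes are connected by *pointers*. The set $F$ consists of the following pointers from tuples to tuples.

- For $1\le j\le k$, the pointer $s_j$ adds one to coordinate $j$.
- The pointer $\mathit{pred}$ subtracts one from the first nonzero coordinate, and fixes the zero tuple.
- Each map $\tau:\{1,\dots,k\}\to\{0,\dots,k\}$ is a pointer from $t$ to $(t_{\tau(1)},\dots,t_{\tau(k)})$, where $t_0=0$. We write $o$, $\pi_j$ and $\rho$ for those that lead to $(0,\dots,0)$, $(t_j,0,\dots,0)$ and $(t_1,t_2,0,\dots,0)$, respectively.
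- Each $g\in G$ is a pointer from $t$ to $(g(t),0,\dots,0)$.

The pointer $o$ is also defined on real nodes. There are three more pointers: $\mathit{world}$ leads from $t$ to the real node $t_1$, $\mathit{num}$ leads from the real node $n$ to $(n,0,\dots,0)$, and $\mathit{elt}$ leads from the real node $0$ to every node.

We represent all pointers using $c$ and $d$. Choose satisfiable, pairwise inconsistent Boolean formulas over finitely many atoms outside $Q$, called *kinds*: $\mathit{real}$, $\mathit{tup}$, $\mathit{mark}$, $\mathit{tag}$, $\mathit{flag}$, and $e_f$ for every pointer $f$. Let $\mathit{node}:=\mathit{real}\vee\mathit{tup}$. A *step* is a pointer $f$ or a symbol $\bar a$ with $a\in B$. We put
$$\Diamond_f\chi:=\Diamond_c(e_f\wedge\Diamond_d(\mathit{node}\wedge\chi)),\qquad\Diamond_{\bar a}\chi:=\Diamond_a(\mathit{node}\wedge\chi).$$
In this way each step defines a relation on *every* model. A *path* $\alpha$ is a finite sequence of steps, read from left to right, with modalities $\Diamond_\alpha$ and $\Box_\alpha$. The empty path is $\varepsilon$, and $\mathit{home}$ is the path $o\,\mathit{world}$.

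A world is *marked* if it satisfies $\mu:=\Diamond_c\mathit{mark}$. The update $K_\chi$ removes the $c$-arrows from $\neg\chi$-worlds to $\mathit{mark}$-worlds, and nothing else. No step uses an arrow into a $\mathit{mark}$-world or a $\mathit{tag}$-world.

**Table 1: Tests.** Here $m\in\{\mathit{mark},\mathit{tag}\}$, and $\gamma$ ranges over all steps.
$$\begin{array}{rl}
\mathit{same}_m(\alpha,\beta):=&\Diamond_\alpha\top\wedge\Diamond_\beta\top\wedge\Box_\alpha\Diamond_cm\wedge\Box_\beta\Diamond_cm\wedge[\updownarrow](\Diamond_\alpha\Diamond_cm\to\Box_\beta\Diamond_cm)\\
\alpha\doteq\beta:=&\mathit{same}_{\mathit{mark}}(\alpha,\beta)\\
\mathit{link}(\alpha,\beta):=&[K_\bot]\,\mathit{same}_{\mathit{tag}}(\alpha,\beta)\\
\mathit{in}(\alpha,\beta):=&\Box_\alpha\mu\wedge\langle\updownarrow\rangle\mathit{link}(\alpha,\beta)\wedge[\updownarrow]\big(\mathit{link}(\alpha,\beta)\to(\Diamond_\alpha\mu\to\Box_\beta\mu)\big)\\
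\mathit{cover}:=&\mathit{in}(\varepsilon,\mathit{elt})\wedge\bigwedge_\gamma\big(\Diamond_{\mathit{elt}\,\gamma}\top\to(\mathit{elt}\,\gamma\,\mathit{home}\doteq\varepsilon)\big)\\
&{}\wedge\bigwedge_\gamma\Box_{\mathit{elt}\,\gamma}\,\mathit{in}(\varepsilon,\mathit{home}\,\mathit{elt})\\
\mathit{all}(\chi):=&[K_\chi](\mathit{cover}\wedge\Box_{\mathit{elt}}\mu)
\end{array}$$

The next three lemmas say what these tests mean in an arbitrary model. We write $x\equiv y$ if $x$ and $y$ satisfy the same formulas of $\mathcal L_0$. This relation is preserved by updates built from $\mathcal L_0$.

**Lemma 3.** *We have $M,x\models\mathit{same}_m(\alpha,\beta)$ if and only if $x$ has an $\alpha$-successor and a $\beta$-successor, and all its $\alpha$- and $\beta$-successors satisfy $\Diamond_cm$ and are $\equiv$-equivalent.*

*Proof.* Assume the first four conjuncts. Suppose that $\xi\in\mathcal L_0$ holds in an $\alpha$-successor and fails in a $\beta$-successor. Removing the $c$-arrows from $\neg\xi$-worlds to $m$-worlds then refutes the last conjunct. Conversely, equivalent worlds agree on $[U]\Diamond_cm$ for every $U$ built from $\mathcal L_0$. ∎

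We also need to say that *some* $\beta$-successor is equivalent to an $\alpha$-successor. It is not enough to select one by an update and apply Lemma 3, because the update might erase the difference between the two worlds. The last conjunct of $\mathit{in}$ excludes this.

**Lemma 4.** *If $M,x\models\mathit{in}(\alpha,\beta)$, then there are an $\alpha$-successor $y$ of $x$ and an update $U$ built from $\mathcal L_0$ such that $x$ has $\beta$-successors in $M*U$, and all of them are equivalent to $y$ in the original model $M$.*

*Proof.* Let $U$ witness $\langle\updownarrow\rangle\mathit{link}(\alpha,\beta)$. Then $x$ has successors along both paths in $M*U$. Let $y$ be an $\alpha$-successor there, and let $\xi\in\mathcal L_0$ be true in $M,y$.

Let $U^\xi$ agree with $U$, except that among the $c$-arrows into $\mathit{mark}$-worlds it retains exactly those whose source satisfies $\xi$. Both updates leave the same steps, and $M*U^\xi*K_\bot=M*U*K_\bot$. So $\mathit{link}(\alpha,\beta)$ also holds after $U^\xi$.

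The world $y$ is marked in $M$, and therefore in $M*U^\xi$. By the last conjunct of $\mathit{in}$, every remaining $\beta$-successor is marked in $M*U^\xi$, so it satisfies $\xi$ in $M$. Since $\xi$ was arbitrary, it is equivalent to $y$. ∎

The following lemma takes the place of common knowledge. The formula $\chi$ in it may contain quantifiers.

**Lemma 5.** *If $M,w\models\mathit{all}(\chi)$, then $\chi$ holds in every world that can be reached from $w$ by a path.*

*Proof.* We work in $M'=M*K_\chi$, which has the same steps as $M$, and we use $\equiv$ for equivalence in $M'$. Let $E$ be the set of $\mathit{elt}$-successors of $w$. By Lemma 4, $w$ is equivalent to a member of $E$.

We claim that the same holds for every $\gamma$-successor $y$ of a member of $E$. Lemma 4, applied at $y$, gives an update $U$ and a $\mathit{home}$-successor $w'$ of $y$ such that $w'$ has $\mathit{elt}$-successors in $M'*U$, all equivalent to $y$. By Lemma 3, $w'\equiv w$.

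For $\xi\in\mathcal L_0$, consider the statement "some $\mathit{elt}$-successor in $M'*U$ satisfies $\xi$ in $M'$". It is expressed by a formula of $\mathcal L_0$: in the definition of $\Diamond_{\mathit{elt}}$, replace each of the two diamonds $\Diamond_i(\cdot)$ by
$$\bigvee_{(\varphi_1,i,\varphi_2)\in U}\big(\varphi_1\wedge\Diamond_i(\varphi_2\wedge\cdot)\big).$$
This formula holds in $w'$, and hence in $w$, if and only if $\xi$ holds in $y$. Taking $\xi=\top$, we find that $w$ has an $\mathit{elt}$-successor $z$ in $M'*U$. Every $\xi$ that is true in $z$ is true in $y$, so $z\equiv y$. This proves the claim.

It follows that if $\xi\in\mathcal L_0$ holds throughout $E$, then so does $\Box_\gamma\xi$. Starting from $\mu$, we obtain $\Box_\alpha\mu$ throughout $E$, and hence in $w$, for every path $\alpha$. A world that is marked in $M'$ satisfies $\chi$ in $M$. ∎

We can now define $\varphi_P$. Translate the flat terms $0$, $x_j$ and $x_j+1$ to the paths $o$, $\pi_j$ and $\pi_js_1$. Translate $g(y_1,\dots,y_k)$ to $\tau g$, where $\tau$ produces the argument list $(y_1,\dots,y_k)$. Let $\theta^*$ result from $\theta$ by this translation, with $\doteq$ for equality. Let $s_{j,\tau}$ be the path that lists the $s_l$ with $\tau(l)=j$. Finally, put
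$$\begin{array}{ll}
\mathit{zero}:=\Diamond_c\mathit{flag},&U_0:=\{(\mathit{node},c,e_{\mathit{pred}}),(e_{\mathit{pred}},d,\mathit{node})\},\\
\delta:=\langle\updownarrow\rangle\Diamond_{\mathit{pred}}\Box_{\mathit{pred}}\bot,\qquad&U_1:=U_0\cup\{(\mathit{node},c,\mathit{flag})\}.
\end{array}$$

**Definition 4.** With the formulas of Table 2, let
$$\psi:=(\mathit{node}\to\psi_{\mathit{node}})\wedge(\mathit{real}\to\psi_{\mathit{real}})\wedge(\mathit{tup}\to\psi_{\mathit{tup}}),$$
$$\varphi_P:=\mathit{real}\wedge(\mathit{num}\doteq o)\wedge\mathit{all}(\psi).$$

**Table 2: Local conditions.**
$$\begin{array}{rl}
\psi_{\mathit{node}}:=&\mu\wedge\Diamond_c\mathit{tag}\wedge(o\doteq o)\wedge\Box_o\mathit{tup}\wedge\bigwedge_\gamma\big(\Diamond_\gamma\top\to(\gamma\,o\doteq o)\big)\\
\psi_{\mathit{real}}:=&\bigwedge_{a\in B}\Box_a\mathit{real}\wedge\Box_{\mathit{num}}\mathit{tup}\wedge(\mathit{num}\doteq\mathit{num})\wedge(\mathit{num}\,\mathit{world}\doteq\varepsilon)\\
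\psi_{\mathit{tup}}:=&\mathit{functional}\wedge\mathit{algebra}\wedge\mathit{generated}\wedge\mathit{finite}\wedge\theta^*\wedge\mathit{atoms}\wedge\mathit{arrows}\\[4pt]
\mathit{functional}:=&\bigwedge_{f\in F}\big((f\doteq f)\wedge\Box_f\mathit{tup}\big)\\
&{}\wedge(\mathit{world}\doteq\mathit{world})\wedge\Box_{\mathit{world}}\mathit{real}\wedge(\mathit{world}\,\mathit{num}\doteq\pi_1)\\
\mathit{algebra}:=&\bigwedge_{i,j}(s_is_j\doteq s_js_i)\wedge\bigwedge_\tau(o\,\tau\doteq o)\wedge\bigwedge_{j,\tau}(s_j\tau\doteq\tau\,s_{j,\tau})\\
&{}\wedge\bigwedge_{g\in G}(g\,\pi_1\doteq g)\wedge(s_1\mathit{pred}\doteq\varepsilon)\wedge\neg(s_1\doteq o)\\
\mathit{generated}:=&\big(\mathit{zero}\leftrightarrow(o\doteq\varepsilon)\big)\wedge\big(\mathit{zero}\vee\bigvee_j(\mathit{pred}\,s_j\doteq\varepsilon)\big)\\
\mathit{finite}:=&\mathit{zero}\vee([U_0]\neg\delta\wedge[U_1]\delta)\\
\mathit{atoms}:=&\bigwedge_{q\in Q}\big(\Diamond_{\mathit{world}}q\leftrightarrow(\pi_1g_q\doteq o)\big)\\
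\mathit{arrows}:=&\bigwedge_{a\in B}\big((\rho\,g_a\doteq o)\to\mathit{in}(\pi_2,\mathit{world}\,\bar a\,\mathit{num})\big)\\
&{}\wedge\bigwedge_{a\in B}\big(\langle\updownarrow\rangle\mathit{link}(\pi_2,\mathit{world}\,\bar a\,\mathit{num})\to(\rho\,g_a\doteq o)\big)
\end{array}$$

We first extend each member of $P$ to a model of $\varphi_P$. Then we recover a member of $P$ from an arbitrary model of $\varphi_P$.

**Lemma 6.** *Every member of $P$ is in the projection of $\varphi_P$.*

*Proof.* It suffices to consider $(N,0)\in P$ with domain $\mathbb N$. Interpret $G$ as in Lemma 2. The model $M$ has the following worlds, each of the indicated kind:

- the real nodes and the tuples;
- one $e_f$-world for each intended $f$-pointer from a node $x$ to a node $y$;
- one $\mathit{mark}$-world and one $\mathit{tag}$-world for each node;
- a single $\mathit{flag}$-world.

The relations $R_c$ and $R_d$ are equivalence relations. The $c$-class of a node consists of the node, its mark, its tag and its outgoing pointer worlds. That of the zero tuple also contains the flag. The $d$-class of a node consists of the node and its incoming pointer worlds. All other $d$-classes are singletons. For $a\in B$, the relation $R_a$ is that of $N$ on the real nodes and the identity elsewhere. Any further agent has the identity relation.

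The atoms of $Q$ are true only in real nodes, as in $N$. Worlds of the same kind agree on the atoms used for the kinds. Each tag has an atom of its own, true only there. All other atoms are false.

Then $M\in\mathcal K$, and $(M,0)$ is $\sigma$-bisimilar to $(N,0)$. Distinct nodes are distinguished by their tags. So, by Lemma 3, $\alpha\doteq\beta$ holds in a node exactly if the two paths lead to one and the same node.

Wherever $\mathit{in}(\alpha,\beta)$ or $\mathit{link}(\alpha,\beta)$ is used, $\alpha$ leads to a single node $y$, and $\beta$ ends in a pointer $f$ that occurs nowhere else in the two paths. We claim that $\langle\updownarrow\rangle\mathit{link}(\alpha,\beta)$ and $\mathit{in}(\alpha,\beta)$ both hold exactly if $y$ is a $\beta$-successor.

If it is, removing the $f$-pointers to nodes other than $y$ makes $\mathit{link}$ true. This update is definable using the tag of $y$. Conversely, suppose that $\mathit{link}$ holds after some update. Then all remaining $\alpha$- and $\beta$-successors still see their tags and are equivalent after $K_\bot$, so they are all equal to $y$. This also shows that the last conjunct of $\mathit{in}$ always holds, which proves the claim.

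Given these descriptions, $\mathit{cover}$ holds in $0$, and every condition in Table 2 other than $\mathit{finite}$ states a true fact about the intended pointers.

For $\mathit{finite}$, let $t$ be a nonzero tuple. In $M*U_0$ all tuples are bisimilar. So after any further update, if $t$ has a $\mathit{pred}$-successor then that successor has one too, and $\delta$ is false. In $M*U_1$, the tuple $t$ and its predecessor are at different distances from the flag. So an update can remove the $\mathit{pred}$-pointer of the predecessor while keeping that of $t$, and $\delta$ is true.

Thus $\psi$ holds in every world. The update $K_\psi$ therefore changes nothing, and $M,0\models\varphi_P$. ∎

**Lemma 7.** *If $M$ is any model and $M,w\models\varphi_P$, then $(M,w)$ is $\sigma$-bisimilar to a member of $P$.*

*Proof.* We consider only nodes that can be reached from $w$ by a path. By Lemma 5 they satisfy $\psi$. In particular, they are marked and see a tag.

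*The algebra of tuples.* Let $T$ be the set of $\equiv$-classes of $\mathit{tup}$-nodes. By $\mathit{functional}$, each such node has $f$-successors for every $f\in F$, and they are equivalent $\mathit{tup}$-nodes. Equivalent nodes agree on all $\Diamond_f\xi$ with $\xi\in\mathcal L_0$, so $f$ induces a function on $T$. We write these functions on the right. For paths over $F$, Lemma 3 says that $\doteq$ is equality in $T$.

By $\psi_{\mathit{node}}$ and induction along paths, the $o$-successors of all nodes lie in a single class $O$. Define $h:\mathbb N^k\to T$ by
$$h(t)=O\,s_1^{t_1}\cdots s_k^{t_k}.$$
Since the $s_j$ commute, $h$ respects each $s_j$. The next two groups of equations in $\mathit{algebra}$ show, by induction on $\sum_jt_j$, that $h$ respects each $\tau$.

*The map $h$ is onto.* Let $x$ be a $\mathit{tup}$-node, and suppose that no finite number of $\mathit{pred}$-steps leads from $x$ to a node that satisfies $\mathit{zero}$. Then $x$ generates the same submodel in $M*U_0$ as in $M*U_1$. So $\delta$ has the same value at $x$ in both, contradicting $\mathit{finite}$.

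We can therefore use induction on the number of steps needed. By $\mathit{generated}$, the class of $x$ is either $O$ or the $s_j$-image of the class of its predecessor, for some $j$. In both cases it is in the range of $h$.

*The coded model.* Write $\underline n=h(n,0,\dots,0)$. By the last two conjuncts of $\mathit{algebra}$, we have $\underline{n+1}\neq O$ and $\underline{n+1}\,\mathit{pred}=\underline n$. So the formula
$$\nu_n:=\Diamond_{\mathit{pred}}^n\mathit{zero}\wedge\bigwedge_{l<n}\neg\Diamond_{\mathit{pred}}^l\mathit{zero}$$
holds in $\underline m$ if and only if $m=n$.

Since $h$ is onto and $g\pi_1\doteq g$, each class $h(t)g$ equals $\underline n$ for a unique $n$, which we call $g(t)$. Because $\theta^*$ holds in every $h(t)$, these functions satisfy $\forall\bar x\,\theta$. They therefore code a model $N$ with $(N,0)\in P$.

*The bisimulation.* Let $v$ be a real node and $y$ a $\mathit{num}$-successor of $v$, in the class $h(t)$. By $\psi_{\mathit{real}}$, the node $v$ is equivalent to the $\mathit{world}$-successors of $y$. Their $\mathit{num}$-successors are in $h(t)\pi_1=\underline{t_1}$, so the same holds for those of $v$. Call $t_1$ the *number* of $v$.

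Real nodes with the same number are equivalent, because $\mathit{world}$ is functional. The $\mathit{world}$-successors of a node in any class $h(t')$ have number $t'_1$. The number of $w$ is $0$, and every $R_a$-successor of a real node, for $a\in B$, is again a real node. By $\mathit{atoms}$, a real node with number $n$ agrees with $N,n$ on $Q$.

It remains to show that a real node with number $n$ has an $a$-successor with number $m$ if and only if $nR_am$ in $N$. The first condition is expressed by $\Diamond_{\bar a}\Diamond_{\mathit{num}}\nu_m$, so it holds for all real nodes with number $n$ or for none. Take a node $u$ in $h(n,m,0,\dots,0)$.

If $nR_am$, then $u$ satisfies $\mathit{in}(\pi_2,\mathit{world}\,\bar a\,\mathit{num})$. By Lemma 4, some $\mathit{world}\,\bar a\,\mathit{num}$-successor of $u$ is in $\underline m$, as required.

Conversely, suppose that $u$ has such a successor. Remove the $\mathit{num}$-pointers to nodes that do not satisfy $\nu_m$. The remaining successors of $u$ along $\pi_2$ and along $\mathit{world}\,\bar a\,\mathit{num}$ are all in $\underline m$. They still see tags and are still equivalent, also after $K_\bot$. So $u$ satisfies $\langle\updownarrow\rangle\mathit{link}(\pi_2,\mathit{world}\,\bar a\,\mathit{num})$, and $\mathit{arrows}$ gives $nR_am$.

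Relating each real node to its number is therefore a $\sigma$-bisimulation. ∎

**Theorem 1.** *Consider AAUL or AAULC, on $K$ or on $S5$, and a signature that omits at least two agents. A property of countable models is a projection if and only if it is $\Sigma^1_1$ and closed under bisimulation. The formula can be computed from a $\Sigma^1_1$ definition, and does not contain $C$.*

*Proof.* Combine Lemmas 1, 6 and 7. ∎

For example, every computable pointed model is characterized up to $\sigma$-bisimulation by a single formula, and being bisimilar to a finite model is a projection. Having no infinite $a$-path is not a projection on $K$, since that property is $\Pi^1_1$-complete.

## 5 Public Announcements

An announcement cannot remove an arrow between two surviving worlds. So it marks $c$-classes instead of single worlds, and it cannot make a pointer one-directional. Both differences can be handled by additional conjuncts.

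**Theorem 2.** *Theorem 1 also holds for APAL and APALC on $S5$.*

*Proof.* We list the changes to the construction, and then go through the lemmas.

*Equivalence.* Call a formula *local* if it is a Boolean combination of formulas $\Diamond_c\xi$. We now let $x\equiv y$ mean that $x$ and $y$ agree on the local formulas of $\mathcal L_0$. Announcements $\eta\in\mathcal L_0$ preserve this relation among surviving worlds, since $\Diamond_c\xi$ holds in $M|\eta$ if and only if $\Diamond_c(\eta\wedge[\eta]\xi)$ holds in $M$.

*Steps.* We redefine $\Diamond_{\bar a}\chi$ as $\Diamond_c(\mathit{node}\wedge\Diamond_a(\mathit{node}\wedge\chi))$. For each agent $i\neq c$ and all $\kappa,\lambda\in\{\mathit{tup},e_{\mathit{pred}}\}$ we add a step $(\kappa,i,\lambda)$, with
$$\Diamond_{(\kappa,i,\lambda)}\chi:=\Diamond_c\big(\kappa\wedge\Diamond_i(\lambda\wedge\Diamond_c(\mathit{tup}\wedge\chi))\big).$$
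Every $\Diamond_\gamma\chi$ is now local, and no step passes through a $\mathit{mark}$-world or a $\mathit{tag}$-world.

*Updates.* We replace $[\updownarrow]$ by $[!]$, and use the announcements
$$\begin{array}{l}
K_\chi:=\mathit{mark}\to\Box_c\chi,\\
U_0:=(\mathit{tup}\vee e_{\mathit{pred}})\wedge\Diamond_c\mathit{tup},\\
U_1:=U_0\vee\big(\mathit{flag}\wedge\bigwedge_{i\neq c}\Box_i\mathit{flag}\big).
\end{array}$$

*New conjuncts.* To $\psi_{\mathit{node}}$ we add
$$\xi\to\Box_c(\mathit{node}\to\xi)\qquad\text{for }\xi\in Q\cup\{\mathit{real}\},\tag{1}$$
$$[!]\big(\Diamond_a(\mathit{node}\wedge\mu)\to\Box_c(\mathit{node}\to\Diamond_a(\mathit{node}\wedge\mu))\big)\qquad\text{for }a\in B.\tag{2}$$
Let $\hat\kappa$ be the path $\varepsilon$ if $\kappa=\mathit{tup}$, and $\mathit{pred}$ if $\kappa=e_{\mathit{pred}}$. To $\psi_{\mathit{tup}}$ we add
$$o\,\mathit{pred}\doteq o,\qquad\Diamond_\gamma\top\to(\gamma\,\hat\lambda\doteq\hat\kappa)\quad\text{for each }\gamma=(\kappa,i,\lambda).\tag{3}$$

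*Lemmas 3–5.* We need these only at nodes, which survive the removal of marks and tags. In their proofs, $\xi$ now ranges over local formulas. In Lemma 3 we announce $m\to\xi$. In Lemma 4, if the witness is $\eta$, then $U^\xi$ is $(\mathit{mark}\wedge\xi)\vee(\neg\mathit{mark}\wedge\eta)$. In Lemma 5, the formula transferred from $w'$ to $w$ is
$$\Diamond_c\big(\eta\wedge e_{\mathit{elt}}\wedge\Diamond_d(\eta\wedge\mathit{node}\wedge\xi)\big),$$
which is local. The proofs are otherwise unchanged. Lemma 5 now gives $\Box_c\chi$ in every reachable node. We therefore count all nodes in the $c$-class of a reachable node as reachable; they have the same successors along every step.

*Lemma 6.* We use the same model. Pointers $f$ to nodes that fail $\xi$ are removed by announcing $e_f\to\Diamond_d(\mathit{node}\wedge\xi)$. Conditions (1) and (2) hold because each $c$-class contains one node. Condition (3) holds because the tuple and the $e_{\mathit{pred}}$-worlds in a $d$-class are that tuple and the pointers to it, while the agents other than $c$ and $d$ have the identity relation on these worlds.

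In $M|U_0$, every tuple has an outgoing and an incoming $\mathit{pred}$-pointer. So having the same kind is a bisimulation there, and $\delta$ is false. In $M|U_1$ the flag survives, and $\delta$ holds in nonzero tuples as before.

*Lemma 7.* The selection of $\mathit{num}$-pointers still works, because all $\mathit{num}$-successors of a real node agree on the local formula $\nu_m$. Two other points need an argument.

First, we must show that every $\mathit{tup}$-node $x$ is *grounded*, meaning that finitely many $\mathit{pred}$-steps lead from it to $O$. Since $O\,\mathit{pred}=O$, a node is grounded if and only if its predecessor is. So, by (3), the two ends of a step $(\kappa,i,\lambda)$ are both grounded or both not.

Suppose that $x$ does not satisfy $\mathit{zero}$. By $\mathit{finite}$, its components in $M|U_0$ and $M|U_1$ differ. By the definition of $U_1$, a chain of arrows in $M|U_0$ must then lead from $x$ to a world whose $c$-class contains a flag. Every world on this chain has a $\mathit{tup}$-node in its $c$-class, and every arrow on it for an agent $i\neq c$ gives a step $(\kappa,i,\lambda)$ between such nodes. The last of these nodes satisfies $\mathit{zero}$. So $x$ is grounded.

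Second, we must pass from facts about $c$-classes to facts about single real nodes. By (1), all nodes in the $c$-class of a real node are real, and equivalent real nodes agree on $Q$. Suppose that a real node $v$ satisfies $\Diamond_{\bar a}\Diamond_{\mathit{num}}\nu_m$. Then some node $v'$ in its $c$-class has an $R_a$-successor with number $m$. Apply (2) at $v'$ to the announcement $K_{\Diamond_{\mathit{num}}\nu_m}$. It follows that $v$ itself has an $R_a$-successor with number $m$. Conversely, every $R_a$-successor of $v$ is an $\bar a$-successor, since $R_c$ is reflexive. So the numbering is again a $\sigma$-bisimulation. ∎

**Corollary 1.** *For every signature that omits at least two agents, AAUL and AAULC have the same projections on $K$, and AAUL, AAULC, APAL and APALC have the same projections on $S5$. The translations are computable.*

The degenerate case of properties that hold of all models or of none yields $\Sigma^1_1$-hardness of satisfiability. It therefore implies the result of [11] and the result of [9] for APALC.

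## 6 Interpolants

If two projections are disjoint, we would like an interpolant: a formula in the signature $\sigma$ that separates them. We now determine which language is needed for this.

**Definition 5.** *Polyadic modal formulas* are built from atomic formulas $q(x)$, with $q\in Q$, by negation, countable conjunctions and disjunctions with finitely many free variables, and quantifiers $\exists y\,(xR_ay\wedge\cdot)$, where $a\in B$ and $x,y$ are distinct variables. Such a formula is *computable* if it is a computable infinitary formula in the sense of [1].

There is no equality, and relation symbols occur only as guards. So, by induction, a polyadic formula has the same value on two tuples of worlds that are coordinatewise bisimilar. A computable polyadic formula with one free variable therefore defines a hyperarithmetical property that is closed under bisimulation.

We use Barwise's interpolation theorem [3] for the least admissible set that contains $\omega$. In the terminology of [1], it says the following. If two computable infinitary first-order sentences have no common model, then some computable infinitary sentence in their common vocabulary follows from the first and contradicts the second.

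**Theorem 3.** *Assume the setting of Theorem 1 or Theorem 2. Any two disjoint projections are separated by a computable polyadic modal formula. Furthermore, the following are equivalent for a property $P$ of countable models.*

1. *$P$ is implicitly definable.*
2. *$P$ is hyperarithmetical and closed under bisimulation.*
3. *$P$ is defined by a computable polyadic modal formula.*

*Proof.* By Lemmas 1 and 2, the infinite members of a projection are the reducts of the models of a computable infinitary sentence. This sentence says that the designated world and a successor function generate the domain freely, that $\forall\bar x\,\theta$ holds, and that the functions code the model. Use disjoint function symbols for the two projections. Barwise's theorem gives a computable infinitary sentence $\eta$ that separates their infinite members. It uses only $\sigma$, equality and a constant for the designated world.

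For a countable $(N,w)$, let $N^\sharp$ be the forest of sequences
$$(j_0;\,a_1,w_1,j_1;\,\dots;\,a_n,w_n,j_n),$$
where $n\geq0$, $j_l\in\mathbb N$, $w_0=w$ and $w_{l-1}R_{a_l}w_l$. The *label* of this sequence is $w_n$, and it has the valuation of its label. The designated world is $(0)$. If $\mathcal K=K$, then $R_a$ relates each sequence to its $a$-children. If $\mathcal K=S5$, it is the equivalence relation that these pairs generate. In both cases $N^\sharp$ is countably infinite and bisimilar to $(N,w)$. So it suffices to express "$N^\sharp\models\eta$" by a polyadic formula about $(N,w)$.

Consider an assignment of finitely many variables in $N^\sharp$, together with a finite ancestor-closed set that contains their values and $(0)$. Its *shape* $S$ is the finite forest so obtained, with the agents on its edges and the positions of the variables and of $(0)$, but without the labels. For each subformula $\xi$ of $\eta$ and each shape $S$ that places its free variables, we define a polyadic formula $\xi_S$. It has one variable for each non-root position of $S$, and one variable shared by all roots. The assignment will satisfy $\xi$ in $N^\sharp$ if and only if the labels satisfy $\xi_S$ in $N$.

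- Equalities and atomic formulas with $R_a$ are decided by $S$, and become $\top$ or $\bot$.
- An atomic formula with $q\in Q$ becomes $q$ applied to the variable for the relevant position.
- The translation commutes with negations, conjunctions and disjunctions.
- For $\exists x\,\xi$ we take a disjunction over all extensions $S'$ of $S$ that place $x$ at an old position or at the end of one new branch. The branch may start at an old position or at a new root. The disjunct is $\xi_{S'}$, preceded by one guarded quantifier for each new edge.

The last clause is correct because every child and every root has infinitely many copies. So every labelling of a new branch that follows the arrows of $N$ is realized outside the given finite set. The translation is an effective transfinite recursion, so its result is computable. Applied to $\eta$ and the shape of $\{(0)\}$, it gives the separating formula.

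This proves that (1) implies (3). We have already seen that (3) implies (2). Finally, (2) implies (1) by Theorem 1 or 2, applied to $P$ and to its complement. ∎

Since all four logics are fragments of $\mathrm{ML}_{\omega_1}$, one might expect ordinary infinitary modal formulas to be enough. They are not.

**Theorem 4.** *Assume the setting of Theorem 1 or Theorem 2, and let $\sigma$ contain two agents and three atoms. Then some implicitly definable property is not defined by any formula of $\mathrm{ML}_{\omega_1}$, even on countable $S5$ models.*

*Proof.* Let the agents be $a,b$ and the atoms $p,r,s$. For $Y_0,Y_1\subseteq2^{\mathbb N}$, let $N(Y_0,Y_1)$ have the worlds $(i,y,j)$ with $i\in\{0,1\}$, $y\in Y_i$ and $j\in\mathbb N$. The worlds with $j=0$ are the *heads*, and form one $a$-class. For fixed $i$ and $y$, positions $2l$ and $2l+1$ form a $b$-class, and positions $2l+1$ and $2l+2$ form an $a$-class. The atom $p$ holds if $y(j)=1$, the atom $r$ if $j$ is odd, and the atom $s$ if $i=1$. Other atoms are false, and other agents have the identity relation.

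The modal formulas
$$\mathit{bit}_0=p,\quad\mathit{bit}_1=\Diamond_b(r\wedge p),\quad\mathit{bit}_2=\Diamond_b(r\wedge\Diamond_a(\neg r\wedge p)),\quad\dots$$
read the sequence $y$ from its head. Let $P$ be defined by the computable polyadic formula
$$\exists u\,\Big(xR_au\wedge\exists v\,\big(xR_av\wedge\neg s(u)\wedge s(v)\wedge\bigwedge_j(\mathit{bit}_j(u)\leftrightarrow\mathit{bit}_j(v))\big)\Big).$$
It is implicitly definable by Theorem 3. It holds in a head of $N(Y_0,Y_1)$ if and only if $Y_0\cap Y_1\neq\emptyset$.

Take any $\xi\in\mathrm{ML}_{\omega_1}$, written with diamonds only. Evaluate its countably many subformulas $\chi$, together with $\top$, in $N(2^{\mathbb N},2^{\mathbb N})$, with one change: in a head, $\Diamond_a\chi$ is true if and only if *uncountably many* heads satisfy $\chi$. Let $H_\chi$ be the set of heads that satisfy $\chi$ in this sense. Let $E$ be the countable set of sequences that occur in some countable $H_\chi$.

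Choose disjoint countable sets $Y,Z\subseteq2^{\mathbb N}\setminus E$ as follows. For each uncountable $H_\chi$, fix $i$ such that $(i,y,0)\in H_\chi$ for uncountably many $y$. Put one unused such $y\notin E$ in $Y$, and another in $Z$.

Each of $N(Y,Y)$ and $N(Y,Z)$ now meets $H_\chi$ if and only if $H_\chi$ is uncountable. By induction on subformulas, ordinary truth in both models agrees with the modified truth. So for $y\in Y$, the formula $\xi$ has the same value in $(0,y,0)$ in both models. But the first pointed model is in $P$ and the second is not. ∎

**Corollary 2.** *With at least four agents, no extension of AAUL (on $K$ or $S5$) or of APAL (on $S5$) whose formulas are equivalent to formulas of $\mathrm{ML}_{\omega_1}$ can define all its implicitly definable properties explicitly.*

**Remark.** An interpolation theorem for $\mathrm{ML}_{\omega_1}$ is stated in [14]. The argument for Theorem 4 shows that interpolation in the usual form, over the shared atoms, fails for that logic. Because of this conflict, we give an example that is independent of our reduction. Let $\Box\chi$ abbreviate $\Box_a\chi\wedge\Box_b\chi$, let $\ell$ range over the literals $p_n$ and $\neg p_n$, and put
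$$\chi_1:=\Diamond_aq\wedge\Diamond_bq\wedge\bigwedge_n\big(\Box(q\to p_n)\vee\Box(q\to\neg p_n)\big),$$
$$\chi_2:=\Box\Big(\bigvee_ir_i\Big)\wedge\bigwedge_{i,j}\bigvee_\ell\big(\Box_a(r_i\to\ell)\wedge\Box_b(r_j\to\neg\ell)\big).$$
The first formula implies that some $a$-successor and some $b$-successor agree on all $p_n$, and the second implies that none do. So $\chi_1\to\neg\chi_2$ is valid on $K$.

Given a candidate interpolant in the atoms $p_n$, consider for each subformula, and for $\top$, the set of valuations with which a world without successors satisfies it. Choose disjoint countable sets $Y,Z$ of valuations, each meeting exactly the uncountable ones among these sets. Take a root whose $a$- and $b$-successors are such worlds, with valuations $(Y,Y)$ in one model and $(Y,Z)$ in another. The candidate has the same value in both. But the first model expands to a model of $\chi_1$, and the second to a model of $\chi_2$.

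## 7 Conclusion

With auxiliary atoms and two auxiliary agents, a single formula of AAULC can describe any $\Sigma^1_1$ property of countable models that is closed under bisimulation, and no other. Common knowledge is not needed for this, and on $S5$ arbitrary announcements do equally well. The interpolants that these logics require are exactly the computable polyadic modal formulas, and some of them lie outside $\mathrm{ML}_{\omega_1}$.

Two questions remain. We do not know whether the auxiliary agents can be avoided on $S5$ when the signature already has two agents. We have also not treated group and coalition announcements. Their projections are $\Sigma^1_1$ by the proof of Lemma 1, but Lemma 4 modifies an announcement in a way that may not be available to a group.

## References

[1] C. J. Ash and J. F. Knight (2000): *Computable Structures and the Hyperarithmetical Hierarchy*. Elsevier.

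[2] P. Balbiani, A. Baltag, H. van Ditmarsch, A. Herzig, T. Hoshi and T. de Lima (2008): 'Knowable' as 'known after an announcement'. *Review of Symbolic Logic* 1(3).

[3] J. Barwise (1969): Infinitary logic and admissible sets. *Journal of Symbolic Logic* 34(2).

[4] J. Barwise (1974): Axioms for abstract model theory. *Annals of Mathematical Logic* 7.

[5] H. van Ditmarsch, W. van der Hoek, B. Kooi and L. B. Kuijer (2017): Arbitrary arrow update logic. *Artificial Intelligence* 242.

[6] H. van Ditmarsch, W. van der Hoek and L. B. Kuijer (2017): The undecidability of arbitrary arrow update logic. *Theoretical Computer Science* 693. arXiv:1609.05686.

[7] R. Fagin (1974): Generalized first-order spectra and polynomial-time recognizable sets. In *Complexity of Computation*, SIAM–AMS Proceedings 7.

[8] T. French and H. van Ditmarsch (2008): Undecidability for arbitrary public announcement logic. *Advances in Modal Logic* 7.

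[9] R. Galimullin and L. B. Kuijer (2023): Satisfiability of arbitrary public announcement logic with common knowledge is $\Sigma^1_1$-hard. *TARK 2023*. arXiv:2307.05060.

[10] B. Kooi and B. Renne (2011): Arrow update logic. *Review of Symbolic Logic* 4(4).

[11] L. B. Kuijer (2017): Arbitrary arrow update logic with common knowledge is neither RE nor co-RE. *TARK 2017*, EPTCS 251. arXiv:1707.08754.

[12] J. A. Makowsky, S. Shelah and J. Stavi (1976): $\Delta$-logics and generalized quantifiers. *Annals of Mathematical Logic* 10.

[13] M. Otto (1999): Bisimulation-invariant PTIME and higher-dimensional $\mu$-calculus. *Theoretical Computer Science* 224.

[14] H. Sturm (1998): Interpolation and preservation in $\mathcal{ML}_{\omega_1}$. *Notre Dame Journal of Formal Logic* 39(2).
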